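# Computational Limits of Penalized Likelihood Regression with Randomized Covariate Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with randomized covariate data, each covariate is known only through a probability distribution. Ma, Dai, Klein, Klein, Lee and Wahba (2010) proved that the penalized likelihood estimate exists and proposed an EM algorithm for it. We show that, unless NP = RP, no efficient method can in general replace this estimate. We construct designs on which it converges at a polynomial rate, uniformly over a Sobolev ball, while no polynomial time estimator is uniformly consistent. For binomial responses with at least three trials this happens for the cubic spline in one variable. It happens even when all inexact covariates share one known measurement error distribution, which is discrete and depends on the design. For Poisson responses it happens with two covariates. The number of trials is sharp: with one or two trials, a penalized least squares estimate is uniformly consistent whenever any estimate is.

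*Keywords:* penalized likelihood regression, randomized covariate data, covariate measurement error, smoothing splines, computational lower bounds.

## 1. Introduction

### 1.1. Smoothing splines with randomized covariates

Let $y_1,\dots,y_n$ be independent responses, where $y_i$ has an exponential family density $p(y_i|x_i,f)$ with natural parameter $f(x_i)$. The covariate $x_i$ is unobserved, and we are given only its distribution $P_i$. Ma, Dai, Klein, Klein, Lee and Wahba (2010) [11] estimate $f$ in a reproducing kernel Hilbert space $\mathcal H$ by minimizing

$$I_\lambda(f)=-\frac1n\sum_{i=1}^n\log\int p(y_i|x,f)\,dP_i(x)+\frac\lambda2J(f). \tag{1.1}$$

The method is called randomized covariate penalized likelihood estimation (RC-PLE). Their Theorem 2.2 states that a minimizer exists under the *null space condition*: the log-likelihood of some set of exactly observed subjects has a unique maximizer in the null space of $J$.

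The functional (1.1) is not convex. Ma et al. replace each $P_i$ by a quadrature rule, run the EM algorithm, and select $\lambda$ by generalized approximate cross validation (GACV). In their experiments a few nodes per subject give good estimates quickly. One would therefore like to strengthen the existence theorem to a guarantee that this algorithm, or some other efficient one, works whenever the exact minimizer does.

### 1.2. Computational lower bounds and related problems

We prove that no such guarantee holds, unless NP = RP, for Poisson data or for binomial data with at least three trials. On our designs the quadrature is exact, and RC-PLE recovers every function in a Sobolev ball at a polynomial rate in the supremum norm. Yet every polynomial time estimator has worst-case $L^1$ error bounded away from zero along a subsequence. The designs are built for this purpose and do not represent typical data.

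Likelihood maximization is known to be NP-hard in several latent variable models of growing dimension. See Yi, Caramanis and Sanghavi (2014) [20] and Pananjady, Wainwright and Courtade (2018) [13]. Such results leave open whether a different estimator could succeed.

The closest work to ours is Zhang, Wainwright and Jordan (2014) [21]. Assuming NP $\not\subset$ P/poly, they give designs for sparse linear regression on which efficient estimators with sparse output lose a factor governed by the restricted eigenvalue. We borrow their scheme of simulating responses from the right-hand side of a hard linear system. Lower bounds against restricted classes of algorithms are given by Verchand, Pensia, Haque and Kuditipudi (2026) [16] for high-dimensional missing data, and by Bandeira, Maillard, Nickl and Wang (2023) [2] for nonlinear regression. In the opposite direction, Loh and Wainwright (2012) [10] and Wang (2026) [18] obtain efficient estimators for particular nonconvex problems.

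Our lower bound covers all polynomial time estimators, needs only one or two covariates, and excludes uniform consistency itself. We know of no earlier bound of this kind for randomized covariates, or for the measurement error model studied by Delaigle, Hall and Qiu (2006) [5] and Meister (2010) [12].

The main obstacle is smoothness. A smooth function can store many bits only in bumps of vanishing height, and an estimator that ignores those bumps remains consistent. We must therefore tie a feature of constant size to one of the hidden bits. The responses must not reveal this feature directly, although the design must identify every function. We do this by cancelling odd moments in one dimension, and by repeatedly doubling an amplitude in two.

### 1.3. Outline of paper

Section 2 states the main theorem and reduces it to the construction of suitable designs. Section 3 constructs designs with a bounded number of nodes per subject. Section 4 treats measurement error. Section 5 shows that three trials are necessary, and Section 6 concludes. Technical proofs are in Appendix A.

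## 2. A lower bound for randomized covariate data (theory)

Let $\mathcal T=[0,1]^d$ and let $\mathcal H=W_2^m(\mathcal T)$, where $m>d/2$ is an integer. The penalty is

$$J(f)=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int_{\mathcal T}(D^\alpha f)^2 .$$

The cubic spline corresponds to $d=1$, $m=2$. Fix $B>0$ and put $\mathcal B=\{f:\|f\|_{\mathcal H}\le B\}$.

A *design* is a list $D=(P_1,\dots,P_n)$ of finitely supported distributions on $\mathcal T$ with rational atoms and weights. The $x_i\sim P_i$ are independent. Given $x_i$, the response is either binomial with $k$ trials and log odds $f^*(x_i)$, or Poisson with log mean $f^*(x_i)$. Thus the likelihood in (1.1) is correctly specified. Positive constants $c,C$ depend only on $d,m,B$ and the response family, and may change from line to line.

DEFINITION 1. A **polynomial time estimator** is a possibly randomized rule $(D,y)\mapsto\tilde f\in L^1(\mathcal T)$ with the following property. For a rational rectangle $R$, the integral $\int_R\tilde f$ can be computed to within $\eta$ in time polynomial in $1/\eta$ and the bit length of $(D,y,R)$.

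The estimate need not belong to $\mathcal H$. We consider three settings.

* **Setting I.** $d=1$, the responses are binomial with $k\ge3$, and each $P_i$ has at most $\lceil k/2\rceil+1$ atoms.
* **Setting II.** $d=2$, the responses are Poisson or binomial with $k\ge3$, and each $P_i$ is uniform on three points, not necessarily distinct.
* **Setting III.** $d=1$, the responses are binomial with $k\ge3$, and each covariate is either observed exactly or equals $x_i^{err}-u_i$ with $x_i^{err}$ given. The errors $u_i$ have one known, finitely supported distribution, which is part of the design.

THEOREM 2.1. *In each of Settings I–III there are constants $\rho,\varepsilon_0>0$ and, for all large $n$, nonempty sets $\mathcal D_n$ of designs with $n$ subjects and bit length polynomial in $n$, such that the following hold.*

*(a) Uniformly in $D\in\mathcal D_n$ and $f^*\in\mathcal B$, the following event has probability tending to one. The null space condition holds, and for all $\lambda\in[n^{-3/4},n^{-1/4}]$ and $\hat f\in\mathcal H$,*

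$$I_\lambda(\hat f)\le\inf_{\mathcal H}I_\lambda+\lambda\quad\Longrightarrow\quad\|\hat f-f^*\|_\infty\le n^{-\rho}.$$

*(b) If NP $\ne$ RP, every polynomial time estimator satisfies*

$$\sup_{D\in\mathcal D_n}\ \sup_{f^*\in\mathcal B}\ \Pr\{\|\tilde f-f^*\|_1>\varepsilon_0\}>\tfrac13\quad\text{for infinitely many }n. \tag{2.1}$$

*(c) There is a single sequence $D_n\in\mathcal D_n$, computable in time polynomial in $n$, on which every polynomial time estimator satisfies (2.1) with $\{D_n\}$ in place of $\mathcal D_n$, unless products of two primes can be factored in randomized polynomial time.*

Each $P_i$ here is its own quadrature rule. Parts (b) and (c) therefore apply to the EM algorithm of [11] without any quadrature error. They allow any choice of starting values, restarts and smoothing parameter, as long as the total time is polynomial.

The proof compares functions through moments. For binomial data let $q(t)=e^t/(1+e^t)$. For Poisson data let $q(t)=\exp(-e^t/3)$ and set $k=3$. For a distribution $Q$ on $\mathcal T$, define

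$$\Delta_Q(f,g)=\max_{1\le s\le k}\Big|\int\{q(f)^s-q(g)^s\}\,dQ\Big|,\qquad p(y|Q,f)=\int p(y|x,f)\,dQ(x).$$

Given $x$, the statistic $\binom ys/\binom ks$ in the binomial case, or $(1-s/3)^y$ in the Poisson case, lies in $[0,1]$ and has mean $q(f(x))^s$. Hence

$$\Delta_Q(f,g)\le \mathrm{TV}\{p(\cdot|Q,f),\,p(\cdot|Q,g)\}. \tag{2.2}$$

A *circuit* $F$ has wires $1,\dots,S$, with $S\ge2$. The first wires carry the input bits $\xi=(\xi_1,\xi_2,\dots)$. Each remaining wire is a *gate*, that is, a Boolean function of two earlier wires. Some wires form the output $F(\xi)$. The circuit is *injective* if $\xi\mapsto F(\xi)$ is. Write $Z_S=(S^{-1}\mathbb Z)^d\cap\mathcal T$.

DEFINITION 2. An **encoding** is a polynomial time algorithm that maps a circuit $F$ with $S$ wires to a list of distributions $Q_1,\dots,Q_K$ on $\mathcal T$, with $K\le S^{C_0}$. For injective $F$ it must have the three properties below. The integer $C_0\ge1$, the number $\gamma>0$ and the rational rectangle $R$ do not depend on $F$.

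* **(E1)** The list contains the point mass $\delta_z$ for every $z\in Z_S$ in a fixed cube with nonempty interior. For all functions $f,g$ and all $z\in Z_S$,
$$|q(f(z))-q(g(z))|\le S^{C_0}\max_j\Delta_{Q_j}(f,g)^{1/C_0}.$$
* **(E2)** For each input $\xi$ there is $f_\xi\in\mathcal B$ with $\int_Rf_\xi=(2\xi_1-1)\gamma$.
* **(E3)** Given only $F$, $F(\xi)$ and $j$, one can sample from $p(\cdot|Q_j,f_\xi)$ to within total variation $\eta$, in time polynomial in $S$ and $1/\eta$.

Given an encoding, set $\kappa=16C_0(C_0+1)$ and $S_n=\lfloor n^{1/\kappa}\rfloor$. For a circuit $F$ with $S_n$ wires, let $D_n(F)$ assign $Q_1,\dots,Q_K$ cyclically to the $n$ subjects. Let $\mathcal D_n$ consist of the $D_n(F)$ with $F$ injective.

The theorem follows from the next two statements. The first is proved in Sections 3 and 4, and the second in Appendix A.

PROPOSITION 2.2. *In each of Settings I–III there is an encoding whose lists have the required form.*

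LEMMA 2.3. *For any encoding, Theorem 2.1(a) holds with $\rho=1/(3\kappa)$.*

**Proof of Theorem 2.1.** It remains to prove (b) and (c). Take $\varepsilon_0=\gamma/2$.

Suppose that on $D_n(F)\in\mathcal D_n$ the probability in (2.1) is at most $1/3$ for all $f^*\in\mathcal B$. Given $F(\xi)$, use (E3) to simulate the $n$ responses under $f_\xi$ to within total variation $0.01$. Compute $\int_R\tilde f$ to within $\gamma/4$. By (E2), its sign gives $\xi_1$ with probability at least $0.65$. A majority vote makes the error probability exponentially small.

(b) Suppose that (2.1) fails. Adding unused gates if necessary and taking $n=S^\kappa$, we can then find $\xi_1$ from $F(\xi)$ in randomized polynomial time, for every injective $F$. Reordering the inputs gives all of $\xi$.

For a Boolean formula $\Phi$, let $F(\xi)=(1,0,\dots,0)$ if $\xi$ satisfies $\Phi$, and $F(\xi)=(0,\xi)$ otherwise. If $\Phi$ has exactly one satisfying assignment, then $F$ is injective, and inverting $(1,0,\dots,0)$ finds that assignment. Run this procedure on an arbitrary formula with a polynomial time limit, and accept only if it returns a satisfying assignment. It never accepts an unsatisfiable formula.

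Valiant and Vazirani (1986) [15] give a randomized polynomial time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse polynomial probability. Hence NP = RP.

(c) For $N$-bit integers $p,p'$, let $G_N(p,p')=(1,pp')$ if $p\le p'$ are both prime, and $G_N(p,p')=(0,p,p')$ otherwise. For a bit $b$ and an index $i$, put

$$F_N(b,i,p,p')=(b\oplus p_i,\ i,\ G_N(p,p')),$$

where $p_i$ is the $i$th binary digit of $p$. This map is injective. Primality is decidable in polynomial time [1], so for $N\ge2$ it has an efficiently constructible circuit with at most $N^a$ wires, for a fixed integer $a$.

Let $D_n=D_n(F_N)$, where $N=\lfloor S_n^{1/a}\rfloor$ and the circuit is padded to $S_n$ wires. Every large $N$ occurs, at $n=N^{a\kappa}$. If $p\le p'$ are primes, the first bit of the preimage of $(0,i,1,pp')$ is $p_i$. An estimator that violates (2.1) on $\{D_n\}$ therefore factors $pp'$. $\Box$

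## 3. A lower bound for randomized covariate data (construction)

### 3.1. Rigid triple systems

A *triple system* $(V,\mathcal E)$ is a finite set $V$ with a list $\mathcal E$ of triples of its elements. An element may be repeated within a triple. The system is **rigid** if the only $v:V\to\{-1,0,1\}$ that sums to zero over every triple is $v=0$. When $V\subset\mathcal T$, let $Q_e$ be the average of the three point masses in the triple $e$.

LEMMA 3.1. *If $(V,\mathcal E)$ is rigid, $V\subset\mathcal T$ and $k\ge3$, then for all functions $f,g$ and all $z\in V$,*

$$|q(f(z))-q(g(z))|\le C|\mathcal E|\max_{e\in\mathcal E}\Delta_{Q_e}(f,g)^{1/3}.$$

LEMMA 3.2. *From a circuit $F$ one can construct in polynomial time a triple system $(V,\mathcal E)$ with two marked elements $\phi_+,\phi_-$. The system is rigid if $F$ is injective. Each input $\xi$ has a labelling $\sigma_\xi:V\to\{-1,1\}$ with $\sigma_\xi(\phi_\pm)=\pm(2\xi_1-1)$. The number of positive labels in each triple can be computed in polynomial time from $F$ and $F(\xi)$.*

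**Proof.** See Appendix A for both lemmas. $\Box$

Lemma 3.2 expresses the hardness of decoding when the solution is unique for every right-hand side. Hardness under promises of this kind is studied for lattices and codes by Kudria and Luo (2026) [9]. We use it only as a tool and prove the form we need. The proof draws on the long code of Bellare, Goldreich and Sudan (1998) [3], the local marginals of Sherali and Adams (1990) [14], and the signed assignments of Dinur, Kindler, Raz and Safra (2003) [6].

From now on $(V,\mathcal E)$ is the system of Lemma 3.2. Its sizes $M=|V|$ and $E=|\mathcal E|$ are polynomial in $S$. We write $\sigma=2\xi_1-1$ and

$$\psi(\tau)=\{4\tau(1-\tau)\}^{m+1},\qquad 0\le\tau\le1 .$$

Extended by zero, $\psi$ is $m$ times continuously differentiable.

### 3.2. Binomial responses with one covariate

Let $r=\lceil k/2\rceil\ge2$. The following weights balance one small value against $r$ large ones.

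LEMMA 3.3. *Let $0<\epsilon\le1$, $b_0=\epsilon$, and $b_j=2^j$ for $1\le j\le r$. Let $w_0,\dots,w_r$ sum to one, with*

$$w_j\ \propto\ \Big(b_j\prod_{i\ne j}|b_j^2-b_i^2|\Big)^{-1}.$$

*(i) For odd $s\le2r-1$, we have $\sum_{j=0}^r(-1)^jw_jb_j^s=0$.*

*(ii) If $\alpha,\beta\in[0,1]^r$ and $|\sum_{j=1}^rw_j(\alpha_j^s-\beta_j^s)|\le\delta$ for $1\le s\le2r-1$, then*

$$\max_j|\alpha_j-\beta_j|\le C(\delta/\epsilon)^{1/(2r-1)}.$$

**Proof.** See Appendix A. Part (ii) adapts the moment comparison method of Wu and Yang (2020) [19]. $\Box$

**Proof of Proposition 2.2 in Setting I.** We work on $[-A,A]$ with $A=4r+3$, and with the grid of mesh $1/S$. Rescaling to $[0,1]$ changes norms by bounded factors and maps this grid to a superset of $Z_S$.

Put $\theta=1/(SE)$, and apply Lemma 3.3 with $\epsilon=(\theta/M)^m$. We use wide cells $\Omega_j=[2j,2j+1)$ for $0\le j\le r$, and one narrow cell $\Omega_*=[-3,-3+\theta)$. Enumerate $V=\{\phi_1,\dots,\phi_M\}$. For $\tau\in[0,1)$ let

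$$z_j(\tau)=2j+\tau,\qquad z(\phi_i,\tau)=-3+\theta(i-1+\tau)/M .$$

The list consists of the following distributions, where $\tau$ ranges over $0,1/S,\dots,(S-1)/S$.

1. $\delta_z$, for every grid point $z$ outside the wide cells.
2. $\frac13\sum_{\phi\in e}\delta_{z(\phi,\tau)}$, for every $e\in\mathcal E$.
3. $\frac12(\delta_{z_0(\tau)}+\delta_{z(\phi_-,\tau)})$.
4. $\sum_{j=0}^rw_j\delta_{z_j(\tau)}$.

Each has at most $r+1$ atoms, and the list is computable in polynomial time.

*Property (E1).* All grid points in $[-A,-4]$ are observed exactly. Let $\Delta\le1$ be the maximum of $\Delta_Q(f,g)$ over the list, and write $\mathrm{err}(z)=|q(f(z))-q(g(z))|$.

At the points of type 1, $\mathrm{err}\le\Delta$. Lemma 3.1 and type 2 give $\mathrm{err}(z(\phi,\tau))\le CE\Delta^{1/3}$. The first moment in type 3 gives the same bound at $z_0(\tau)$, with a larger constant. Now subtract the term $j=0$ from the moments in type 4. Since $2r-1\le k$, Lemma 3.3(ii) applies with $\delta=CE\Delta^{1/3}$. Thus at every grid point

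$$\mathrm{err}\le C(E/\epsilon)\Delta^{1/(3k)},$$

and $E/\epsilon$ is polynomial in $S$.

*Property (E2).* For all $\tau\in[0,1)$ define

$$g_\xi(z(\phi,\tau))=c_1\epsilon\,\sigma_\xi(\phi)\psi(\tau),\qquad g_\xi(z_j(\tau))=c_1(-1)^jb_j\,\sigma\psi(\tau),$$

and let $g_\xi=0$ outside the cells. The narrow bumps have width $\theta/M$ and height $c_1(\theta/M)^m$. So all derivatives of $g_\xi$ up to order $m$ are bounded by $Cc_1$. For a small rational constant $c_1$, the function $f_\xi=\operatorname{logit}(\frac12+g_\xi)$ therefore lies in $\mathcal B$. Since $\operatorname{logit}(\frac12+\cdot)$ is odd,

$$\int_{\Omega_2}f_\xi=\sigma\int_0^1\operatorname{logit}\{\tfrac12+4c_1\psi(\tau)\}\,d\tau .$$

*Property (E3).* The binomial probabilities are polynomials of degree $k$ in $g_\xi$. It is therefore enough to compute the rational numbers $\int g_\xi^s\,dQ$ for $s\le k$.

For type 1 they vanish. (The only grid point in $\Omega_*$ is $-3$, where $g_\xi=0$.) For type 2 they depend on $\xi$ only through the number of positive labels in $e$. For type 3 the two values of $g_\xi$ are $\pm c_1\epsilon\psi(\tau)$ in some order. For type 4,

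$$\int g_\xi^s\,dQ=\{c_1\sigma\psi(\tau)\}^s\sum_{j=0}^r(-1)^{js}w_jb_j^s .$$

For even $s$ this does not depend on $\sigma$. Every odd $s\le k$ is at most $2r-1$, so for odd $s$ it vanishes by Lemma 3.3(i). $\Box$

### 3.3. Three-point distributions with two covariates

A Poisson response depends on all moments, so finitely many cancellations no longer conceal $\sigma$ exactly. With a second covariate we can keep the whole unordered triple of function values independent of $\sigma$.

**Proof of Proposition 2.2 in Setting II.** Write points as $(a,t)$. Let $L$ be the least even integer with $2^L\ge(3M)^m$. For $0\le l<L$ put

$$T_l=\Big[\frac23-\frac1{3(l+1)},\ \frac23-\frac1{3(l+2)}\Big).$$

Divide $[2/3,1)$ into $M$ equal half-open intervals $T_\phi$, $\phi\in V$, and set $T_L=T_{\phi_+}$. Let $t_l(\tau)$ and $t_\phi(\tau)$ be the increasing affine parametrizations of these intervals by $[0,1)$. Define

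$$h_\xi(t_l(\tau))=(-1)^l2^{-l-2}\sigma\psi(\tau),\qquad h_\xi(t_\phi(\tau))=2^{-L-2}\sigma_\xi(\phi)\psi(\tau),$$

and $h_\xi=0$ elsewhere. The two formulas agree on $T_L$. Put

$$f_\xi(a,t)=c_1\cos2\pi\{a+h_\xi(t)\}.$$

*Property (E2).* The derivatives of $h_\xi$ up to order $m$ are at most $C2^{-l}(l+2)^{2m}$ on $T_l$ for $l<L$, and at most $C2^{-L}(3M)^m$ on $T_\phi$. These bounds are uniform, so $f_\xi\in\mathcal B$ for a small rational constant $c_1$. For $R=[\frac12,1]\times T_0$,

$$\int_Rf_\xi=\sigma\,\frac{c_1}{6\pi}\int_0^1\sin\{\pi\psi(\tau)/2\}\,d\tau .$$

*Property (E1).* We attach to each point $z=(a,t)$ a rigid triple system $G(z)$ that contains it.

1. If $t$ is in none of the intervals, $G(z)$ is the single triple $(z,z,z)$.
2. If $t=t_\phi(\tau)$, then $G(z)$ is the image of $(V,\mathcal E)$ under $\phi'\mapsto(a,t_{\phi'}(\tau))$.
3. If $t=t_l(\tau)$ with $l<L$, put $\delta=2^{-l-3}\psi(\tau)$ and $z^\pm=(a\pm\delta \bmod 1,\ t_{l+1}(\tau))$. Then $G(z)$ is the union of $G(z^+)$, $G(z^-)$ and the triple $(z,z^+,z^-)$.

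In the third case, a function $v$ as in the definition of rigidity vanishes on $G(z^\pm)$ by induction. The new triple then forces $v(z)=0$.

Each $G(z)$ has at most $2^L(E+1)$ triples, and $2^L\le4(3M)^m$. Our list consists of the $Q_e$ with $e\in G(z)$ and $z\in Z_S$. It is computable in polynomial time, and it contains $\delta_z$ for all grid points with $t<1/3$. Lemma 3.1 gives (E1).

*Property (E3).* It suffices to know the unordered values of $a+h_\xi(t)$ modulo one on each triple. In the first case $h_\xi=0$. In the second case the values are $a\pm2^{-L-2}\psi(\tau)$, with multiplicities determined by $F(\xi)$.

On a triple $(z,z^+,z^-)$, write $\sigma'=(-1)^l\sigma$. The three values are

$$a+2\sigma'\delta,\qquad a+\delta-\sigma'\delta,\qquad a-\delta-\sigma'\delta .$$

For either sign of $\sigma'$, these are $a-2\delta$, $a$ and $a+2\delta$. So each response distribution is a known mixture of three binomial or Poisson laws with bounded parameters, and it can be sampled to the required accuracy. $\Box$

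## 4. Covariate measurement error

Section 4 of [11] takes $x_i$ to be distributed as $x_i^{err}-u_i$, which is the Berkson error model. All inexact covariate distributions are then translates of one law. We build a law whose translates reproduce the distributions of Section 3.2 on the cells, and put their remaining mass where $g_\xi=0$.

**Proof of Proposition 2.2 in Setting III.** Keep the notation and the functions $f_\xi$ of Section 3.2, so that (E2) holds. Let $\Omega=\Omega_*\cup\Omega_0\cup\dots\cup\Omega_r$ and $\ell=2r+1$. Assign a number $x_Q$ to each entry $Q$ of types 2–4:

* the $SE$ entries of type 2 receive the distinct numbers $1,1+\theta,\dots,2-\theta$;
* the entry of type 3 with parameter $\tau$ receives $\tau$;
* the entry of type 4 with parameter $\tau$ receives $\tau-\ell$.

For types 2 and 3 these numbers are distinct multiples of $\theta$ in $[0,2)$. Define

$$U=\sum_{j=0}^rw_j\delta_{2j+\ell}\ +\ \delta_0\ +\sum_{Q\text{ of type 2 or 3}}\ \sum_{z}\delta_{z-x_Q}, \tag{4.1}$$

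where the inner sum is over the atoms of $Q$ in $\Omega_*$, with multiplicity. The total mass is $|U|=2+S+3SE$. Let $-u_i$ have distribution $U/|U|$.

Let $U_Q$ be the translate of $U$ by $x_Q$. Its atoms lie in $[-2r-6,4r+3]\subset[-A,A]$. We claim that

$$U_Q\big|_\Omega=3Q,\quad 2Q,\quad Q\qquad\text{for }Q\text{ of type }2,\ 3,\ 4\text{ respectively.} \tag{4.2}$$

For type 4, the first sum in (4.1) moves onto $Q$. All other atoms of $U$ are nonpositive, so they move below $1-\ell\le-4$, outside $\Omega$.

For types 2 and 3, the first sum moves into $[\ell,\infty)$, outside $\Omega$. The atom at $0$ moves to $z_0(\tau)$ for type 3, and into the gap $[1,2)$ for type 2. The atoms contributed by an entry $Q'$ move into $\Omega_*+x_Q-x_{Q'}$. This interval lies to the left of $0$, and it is disjoint from $\Omega_*$ unless $Q'$ is the entry $Q$. In that case the atoms return to their original positions. This proves (4.2).

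The new list consists of the entries of type 1, the distributions $U_Q/|U|$, and the point masses at all atoms of the $U_Q$ outside $\Omega$. The entry $U_Q/|U|$ describes a subject with $x^{err}=x_Q$.

Let $\Delta'$ be the largest moment difference between $f$ and $g$ over the new list. Subtracting the exactly observed atoms from $U_Q$ and using (4.2) gives $\Delta_Q(f,g)\le2|U|\Delta'$. So (E1) follows from Section 3.2.

Finally, $g_\xi$ vanishes outside $\Omega$. By (4.2), its moments under $U_Q/|U|$ are known multiples of its moments under $Q$. This gives (E3). $\Box$

## 5. Binomial responses with one or two trials

Let $k\in\{1,2\}$ and $d\ge1$. Let $\|\cdot\|$ be the equivalent norm on $\mathcal H$ given by the Matérn kernel of order $m-d/2$, and write $P_ig=\int g\,dP_i$. Consider the ordinary spline for linear functional data (Wahba, 1990 [17]),

$$\bar g=\arg\min_{g\in\mathcal H}\ \sum_{i=1}^n\Big(\frac{y_i}k-\frac12-P_ig\Big)^2+\|g\|^2 .$$

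Fix a compact interval in $(0,1)$, with rational endpoints, that contains the range of $q(f)$ for every $f\in\mathcal B$. Truncate $\frac12+\bar g$ to this interval and let $\bar f$ be its logit.

The coefficients of $\bar g$ solve an $n\times n$ linear system with condition number $O(n)$. Also $\|\bar g\|^2\le n/4$, so $\bar f$ is Hölder continuous with constant $O(\sqrt n)$ and can be integrated by Riemann sums. Hence $\bar f$ is a polynomial time estimator.

THEOREM 5.1. *Let $k\in\{1,2\}$, let $D$ be any design, and let $0<\varepsilon\le1$. Suppose that some estimator, of unrestricted running time, satisfies $\Pr\{\|\tilde f-f^*\|_2>\varepsilon\}\le1/3$ for all $f^*\in\mathcal B$. Then*

$$\sup_{f^*\in\mathcal B}\mathbb E\|\bar f-f^*\|_2^2\le C\varepsilon^{2-d/m}.$$

**Proof.** See Appendix A. The argument follows the comparison of linear estimators with two-point lower bounds in Donoho (1994) [7]. $\Box$

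So with one or two trials, a polynomial rate for RC-PLE implies a polynomial rate for an efficient estimator. The restriction $k\ge3$ in Theorem 2.1 cannot be relaxed.

## 6. Concluding remarks

Assume NP $\ne$ RP. For Poisson data, or binomial data with at least three trials, the existence theorem of [11] then has no general algorithmic counterpart. Exact quadrature, the null space condition and identifiability at a polynomial rate do not suffice together. A guarantee for the EM algorithm must use further structure of the covariate distributions.

Our result concerns the worst case over a Sobolev ball. The exponent $\rho$ is small, and we have not optimized it. The error law of Section 4 changes with the design, so we make no claim about a fixed law such as the normal. We also do not know whether Theorem 2.1 holds for Poisson responses with one covariate.

## Appendix A. Technical proofs

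**Proof of Lemma 2.3.** Write $S=S_n$. Since $K\le n^{1/32}$, for large $n$ each $Q_j$ is assigned to $n_j\ge n/(2K)$ subjects.

By (E1), for large $n$ the exactly observed points include a product grid with $m$ points on each side. No nonzero polynomial of degree less than $m$ vanishes on this grid. Functions in $\mathcal B$ are uniformly bounded. Hence, with probability at least $1-Ce^{-cn/K}$, the responses at each of these $m^d$ points are not all zero and, for binomial data, not all $k$. Their log-likelihood is then strictly concave on the null space of $J$ and tends to $-\infty$ at infinity. This is the null space condition.

Let $\hat p_j$ be the empirical distribution of the responses assigned to $Q_j$, and let $p_j^f=p(\cdot|Q_j,f)$. Up to a term free of $f$,

$$I_\lambda(f)=W(f)+\frac\lambda2J(f),\qquad W(f)=\sum_j\frac{n_j}n\mathrm{KL}(\hat p_j,p_j^f).$$

Fix $j$ and $y$, and write $p=p_j^{f^*}(y)$ and $\hat p=\hat p_j(y)$. Jensen's inequality, under the probability measure with density $\hat p/p$, gives

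$$\mathbb E\{\hat p\log(\hat p/p)\}\le p\log\mathbb E(\hat p/p)^2\le p\log\Big(1+\frac1{n_jp}\Big)\le\frac{\min(1,\sqrt{n_jp})}{n_j}.$$

Since $p\le C4^{-y}$, summing over $y$ and $j$ yields $\mathbb EW(f^*)\le CKn^{-1}\log n$. By Markov's inequality, $W(f^*)\le n^{-3/4}$ with probability tending to one, uniformly in $D$ and $f^*$.

On this event, take $\lambda$ and $\hat f$ as in the theorem. Comparison with $f^*$ gives

$$W(\hat f)+\frac\lambda2J(\hat f)\le C\lambda .$$

Hence $J(\hat f)\le C$. Moreover, both $\mathrm{KL}(\hat p_j,p_j^{\hat f})$ and $\mathrm{KL}(\hat p_j,p_j^{f^*})$ are at most $CK\lambda\le Cn^{-1/8}$. By Pinsker's inequality and (2.2), $\Delta_{Q_j}(\hat f,f^*)\le Cn^{-1/16}$ for all $j$. Then (E1) gives

$$\max_{z\in Z_S}|q(\hat f(z))-q(f^*(z))|\le CS^{C_0}n^{-1/(16C_0)}\le C/S .$$

The map $q$ is a diffeomorphism onto $(0,1)$, and $q(f^*)$ stays in a fixed compact subinterval. So $|\hat f-f^*|\le C/S$ on $Z_S$ for large $n$.

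The Sobolev and Poincaré inequalities give $\|g\|_\infty\le C\{J(g)^{1/2}+\max_{Z_m}|g|\}$ on the unit cube, because $Z_m$ determines polynomials of degree less than $m$. Rescale this inequality to the cubes of side $m/S$ with corners in $Z_S$, which cover $\mathcal T$. Since $m-d/2\ge1/2$,

$$\|\hat f-f^*\|_\infty\le CS^{-(m-d/2)}+C/S\le CS^{-1/2}\le n^{-1/(3\kappa)}$$

for large $n$. $\Box$

**Proof of Lemma 3.1.** Let $\Delta$ be the maximum in the statement. Fix a triple, and let $\alpha_i$ and $\beta_i$, $i=1,2,3$, be the values of $q(f)$ and $q(g)$ on it. Put $\Pi_\alpha(\zeta)=\prod_i(\zeta-\alpha_i)$, and define $\Pi_\beta$ likewise. By Newton's identities, their coefficients are fixed polynomials in the first three power sums. Hence $|\Pi_\alpha-\Pi_\beta|\le C_1\Delta$ on the complex disc $|\zeta|\le2$.

Call a level $\eta\in[0,1]$ *bad* for the triple if it is within $(C_1\Delta)^{1/3}$ of some $\alpha_i$. The bad levels have measure at most $6(C_1\Delta)^{1/3}$.

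Suppose that $\eta$ is not bad. On the circle with diameter $[\eta,2]$,

$$|\zeta-\alpha_i|\ge\min(|\eta-\alpha_i|,\,2-\alpha_i)=|\eta-\alpha_i|,$$

and so $|\Pi_\alpha|>C_1\Delta$ there. By Rouché's theorem, equally many $\alpha_i$ and $\beta_i$ exceed $\eta$.

If $\eta$ is bad for no triple, then $v=1\{q(f)>\eta\}-1\{q(g)>\eta\}$ sums to zero over every triple. Rigidity gives $v=0$. Therefore every level strictly between $q(f(z))$ and $q(g(z))$ is bad for some triple. Summing the measures of the bad sets proves the lemma. $\Box$

**Proof of Lemma 3.2.** Write $\omega\in\{0,1\}^S$ for an assignment of values to the wires. Let $V$ be the set of Boolean functions of $\omega$ that depend on at most four coordinates. For a gate $j$, let $\chi_j$ indicate that $\omega$ violates that gate. The list $\mathcal E$ contains:

1. every $(\phi,\phi',\phi'')$ with $\phi+\phi'+\phi''\equiv1$ whose members together depend on at most four coordinates;
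2. the triple $(\phi,\phi,\phi)$ when $\phi$ is the zero function, an output coordinate, or one of $\omega_l\chi_j$ and $(1-\omega_l)\chi_j$ for a wire $l$ and a gate $j$.

Both $V$ and $\mathcal E$ have size $O(S^4)$. Let $\phi_+=\omega_1$ and $\phi_-=1-\omega_1$. Let $\omega(\xi)$ be the wire values on input $\xi$, and put $\sigma_\xi(\phi)=2\phi(\omega(\xi))-1$.

A triple of the first kind has exactly one positive label. A triple of the second kind has none, unless it belongs to an output equal to one, when it has three. These counts are determined by $F(\xi)$.

Now let $F$ be injective, and let $v:V\to\{-1,0,1\}$ sum to zero over every triple. The triples $(0,0,0)$, $(0,0,1)$ and $(\phi,1-\phi,0)$ give $v(0)=v(1)=0$ and $v(1-\phi)=-v(\phi)$. The other triples of the first kind then show that, for each set $Y$ of at most four wires,

$$\mu_Y(\Gamma)=v(1\{\omega_Y\in\Gamma\}),\qquad \Gamma\subset\{0,1\}^Y,$$

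is additive. It has total mass zero and takes values in $\{-1,0,1\}$. So it is either zero or a difference of two distinct point masses. If $Y'\subset Y$, then $\mu_{Y'}$ is the marginal of $\mu_Y$.

Suppose that $v\ne0$. Then some $\mu_Y$ is nonzero, and its two atoms differ at some wire $l$. Replacing $v$ by $-v$ if necessary, we may assume $v(\omega_l)=1$. For every $Y\ni l$ it follows that

$$\mu_Y=\delta_{\alpha^Y}-\delta_{\beta^Y},\qquad \alpha^Y_l=1,\quad\beta^Y_l=0 .$$

These atoms cannot cancel in the marginal on $\{l,i\}$. Hence $\alpha_i^Y$ and $\beta_i^Y$ do not depend on $Y$, and they define assignments $\alpha,\beta\in\{0,1\}^S$. Whenever $\phi$ depends only on the wires of some $Y\ni l$, we have $v(\phi)=\phi(\alpha)-\phi(\beta)$.

Apply this to the triples of the second kind. The function $\omega_l\chi_j$ gives $\chi_j(\alpha)=0$, and $(1-\omega_l)\chi_j$ gives $\chi_j(\beta)=0$. The output coordinates show that $\alpha$ and $\beta$ have the same output. Thus $\alpha$ and $\beta$ are correct computations with equal outputs, and injectivity gives $\alpha=\beta$. This contradicts $\alpha_l\ne\beta_l$. $\Box$

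**Proof of Lemma 3.3.** (i) A divided difference on $r+1$ nodes annihilates polynomials of degree less than $r$. Hence

$$\sum_{j=0}^r\frac{b_j^{2t}}{\prod_{i\ne j}(b_j^2-b_i^2)}=0,\qquad t=0,\dots,r-1 .$$

The $j$th denominator has sign $(-1)^{r-j}$. This is the assertion for $s=2t+1$.

(ii) For $j\ge1$, the number $w_j^{-1}$ is proportional to $b_j(b_j^2-\epsilon^2)\pi_j$, where $\pi_j=\prod_{1\le i\le r,\,i\ne j}|4^j-4^i|$. For $1\le j<r$, a shift of the index gives

$$\frac{\pi_{j+1}}{\pi_j}=4^{r-1}\frac{4^j-1}{4^r-4^j}\ge\frac34 .$$

The factor $b_j(b_j^2-\epsilon^2)$ is multiplied by at least $8$ when $j$ increases by one. Thus $w_j\ge6w_{j+1}$.

Before normalization, the weights with $j\ge1$ lie between positive constants, and the weight with $j=0$ is at most $C/\epsilon$. So $w_r\ge c\epsilon$. Considering the first nonzero term, we obtain

$$\Big|\sum_{j=1}^rw_jv_j\Big|\ge\tfrac45w_r\ge c\epsilon\qquad\text{for all nonzero }v\in\{-1,0,1\}^r. \tag{A.1}$$

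Let $\eta=\max_j|\alpha_j-\beta_j|>0$, attained at $j_0$. Sort the distinct values among the $\alpha_j$ and $\beta_j$. Two consecutive values between $\alpha_{j_0}$ and $\beta_{j_0}$, endpoints included, are separated by a gap of at least $\eta/(2r)$. Let $\chi$ equal zero on the values to the left of this gap and one on those to the right.

A divided difference of $\chi$ of order $s\ge1$ on consecutive values vanishes unless these values straddle the gap. When they do, the denominator in its recursion is at least $\eta/(2r)$. By induction, it is bounded in absolute value by $(4r/\eta)^s$. Newton's formula therefore gives a polynomial $\Pi$ of degree at most $2r-1$ that interpolates $\chi$, with coefficients bounded by $C\eta^{-(2r-1)}$.

Apply (A.1) with $v_j=\chi(\alpha_j)-\chi(\beta_j)$, which is nonzero at $j_0$. Then

$$c\epsilon\le\Big|\sum_{j=1}^rw_j\{\Pi(\alpha_j)-\Pi(\beta_j)\}\Big|\le C\delta\,\eta^{-(2r-1)}.\qquad\Box$$

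**Proof of Theorem 5.1.** Define the Hilbert norm $\|g\|_*^2=\|g\|^2+\sum_i(P_ig)^2$. Since $m>d/2$, the space $\mathcal H$ is a Banach algebra embedded in the bounded functions. Expanding the logit in a power series, we find a constant $c_2\le1/32$ such that $\|g\|_*\le c_2$ implies

$$\|g\|_\infty\le\tfrac14\qquad\text{and}\qquad f_\pm=\operatorname{logit}(\tfrac12\pm g)\in\mathcal B .$$

Take such a $g$. For $k=2$, the probabilities of $y_i=0,1,2$ under $f_\pm$ are

$$\tfrac14\mp P_ig+P_ig^2,\qquad\tfrac12-2P_ig^2,\qquad\tfrac14\pm P_ig+P_ig^2 .$$

All are at least $1/16$, so the $\chi^2$ divergence between the two laws is at most $128(P_ig)^2$. The same bound holds for $k=1$. The Kullback–Leibler divergence between the two samples is therefore at most $1/8$, and their total variation distance is at most $1/4$.

The events $\|\tilde f-f_+\|_2\le\varepsilon$ and $\|\tilde f-f_-\|_2\le\varepsilon$ must then intersect. Hence $8\|g\|_2\le\|f_+-f_-\|_2\le2\varepsilon$. By homogeneity,

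$$\|g\|_2\le C\varepsilon\|g\|_*\qquad\text{for all }g\in\mathcal H. \tag{A.2}$$

Let $g^*=q(f^*)-\frac12$. Composition with a smooth function maps bounded subsets of $\mathcal H$ to bounded subsets, so $\|g^*\|\le C$. The residuals $e_i=y_i/k-\frac12-P_ig^*$ are independent and centered, with variances at most $1/4$. The normal equations for $\bar g$ give

$$\langle\bar g-g^*,h\rangle_*=\sum_ie_iP_ih-\langle g^*,h\rangle\qquad\text{for all }h\in\mathcal H .$$

Consequently,

$$\mathbb E\langle\bar g-g^*,h\rangle_*^2\le C\|h\|_*^2. \tag{A.3}$$

The embedding of $\mathcal H$ in $L^2(\mathcal T)$ has singular values $O(j^{-m/d})$ (Birman and Solomjak, 1967 [4]; Edmunds and Triebel, 1996 [8]). Let $(\varphi_j)$ be the corresponding orthonormal basis of $L^2(\mathcal T)$. By this bound and (A.2), the functional $g\mapsto\int g\varphi_j$ has squared norm at most $C\min(\varepsilon^2,j^{-2m/d})$ with respect to $\|\cdot\|_*$. Apply (A.3) to its representer and sum over $j$:

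$$\mathbb E\|\bar g-g^*\|_2^2\le C\sum_{j\ge1}\min(\varepsilon^2,j^{-2m/d})\le C\varepsilon^{2-d/m}.$$

Truncation followed by the logit is a Lipschitz map that sends $\frac12+g^*$ to $f^*$. The theorem follows. $\Box$
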